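# ON THE LIMITS OF BLOCK TWO-STAGE SSOR PRECONDITIONERS FOR THE FIVE-POINT LAPLACIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block two-stage preconditioners with SSOR inner iterations are studied for the five-point Dirichlet Laplacian on a $J\times J$ grid, where sequential SSOR gives a condition number $O(J)$. With one preconditioning step, a bounded number of inner iterations and $r\ge5$ disjoint blocks of equal size, the condition number is shown to be at least of order $r^{1/4}J^{3/2}$. This holds for all shapes of the blocks, all orderings, all nonnegative diagonal compensations, and any relaxation parameter in $(0,2)$ for each block. The bound can fail for four blocks, but it holds for all $r\ge2$ if the outer splitting $A=M-N$ has $N$ positive semidefinite. Its order is attained by square blocks. For naturally ordered equal strips with row-sum compensation, the asymptotic constant and the asymptotically best common relaxation parameter are determined. For square blocks, omitting the over-relaxation at the interface nodes gives the order $r^{1/2}J$, which no positive definite preconditioner with the same block diagonal structure improves.

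**Key words.** linear systems, two-stage methods, block methods, SSOR, preconditioners, condition number, lower bounds, parallel algorithms.

**AMS subject classifications.** 65F08, 65F10, 65N22.

**1. Introduction.** Consider the linear system

$$Ax=b, \tag{1.1}$$

where $A$ is the five-point Dirichlet Laplacian on a $J\times J$ grid. It has order $n=J^2$, diagonal entries $4$, and an entry $-1$ for each pair of neighboring nodes. Let the nodes be distributed among $r$ processors in disjoint blocks $\Omega_1,\dots,\Omega_r$ of sizes $n_1,\dots,n_r$, and put $\nu=\max_j n_j$. The blocks may have any shape, and each may be ordered in any way. We use the outer splitting

$$A=M-N,\qquad M=\operatorname{diag}(M_1,\dots,M_r),\qquad M_j=A_{jj}+\Delta_j, \tag{1.2}$$

where the *compensation* $\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_r)$ is a diagonal matrix with entries $\delta_i\ge0$. The choice $\Delta=O$ gives the Block-Jacobi splitting. In the *row-sum compensation*, $\delta_i$ is the number of neighbors of node $i$ that belong to other blocks, and then $N$ is positive semidefinite.

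Treating the systems with matrices $M_j$ by an inner iteration gives a two-stage method; see e.g., [7], [16], [17]. Castel, Migallón and Penadés [8] proved convergence for Hermitian positive definite systems when $N$ is positive semidefinite and the inner splittings are $P$-regular. They also used the following preconditioner for the conjugate gradient method, with the row-sum compensation and a common relaxation parameter.

ALGORITHM 1. ($m$-STEP BLOCK TWO-STAGE SSOR PRECONDITIONER).

> Given a residual $f$, set $s^{(0)}=0$.
>
> For $l=0$ to $m-1$, and for $j=1$ to $r$:
>
> Starting from $s_j^{(l)}$, perform $q(j)\ge1$ SSOR iterations with parameter $\omega_j\in(0,2)$ on $M_jy=(Ns^{(l)}+f)_j$, and call the result $s_j^{(l+1)}$.
>
> Return $\mathcal M^{-1}f=s^{(m)}$.

We write $q=\max_jq(j)$, and denote by $\kappa$ the ratio of the extreme eigenvalues of $\mathcal M^{-1}A$.

Table 5.7 of [8] shows that this preconditioner responds to over-relaxation differently from sequential SSOR. For $J=64$, $m=q=1$ and $\omega=1,\ 1.7,\ 1.9$, the sequential method takes 62, 33 and 27 conjugate gradient iterations. On two processors the counts are 65, 42 and 59. In this paper we determine the order of the loss in the condition number, and how far other partitions, orderings, compensations and parameters can reduce it.

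Sequential SSOR with a suitable parameter has condition number $O(J)$; see Axelsson [2] and [3]. The same order is obtained by modified incomplete factorizations [14]. Exact solves on $r$ square blocks give $O(r^{1/2}J)$; see [18] for such estimates and Brenner [6] for lower bounds in domain decomposition. The effect of parallel orderings has been studied by Duff and Meurant [10], Eijkhout [11], and Doi and Washio [9], among others. Kuo and Chan [15] showed that SSOR loses its order of improvement under the red/black ordering. The row-sum compensation also appears in the $\ell_1$ smoothers of Baker, Falgout, Kolev and Yang [4], whose analysis concerns multigrid smoothing. We know of no published lower bound that separates the order of optimally tuned Algorithm 1 from that of exact block solves.

For blocks of equal size, our main result is

$$\kappa\ \ge\ \frac cm\left(r^{1/2}J+\frac{r^{1/4}J^{3/2}}{q}\right), \tag{1.3}$$

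with an absolute constant $c>0$. It holds if $r\ge2$ and $N$ is positive semidefinite. It also holds for every compensation if $r\ge5$ and $m$ is odd. Thus, for fixed $r$, $q$ and $m$, the two stages together give at best the order $J^{3/2}$, although each stage alone can give the order $J$. Our bounds concern condition numbers and spectral radii; we do not claim lower bounds on the number of conjugate gradient iterations.

After the preliminaries in §2, we prove (1.3) in §3, in a form that allows unequal blocks. In §4 we show that square blocks attain the bound in all its parameters, apart from the trivial constraint $\kappa\ge1$, and that five cannot be replaced by four. We also show that, for square blocks, the term of order $J^{3/2}$ disappears if the interface nodes are not over-relaxed. In §5 we find the exact asymptotics for equal strips and compare them with the experiments of [8].

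**2. Notation and preliminaries.** For Hermitian matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. If $X\succeq O$, we put $\|x\|_X=(x^HXx)^{1/2}$, and $\|x\|$ is the Euclidean norm. For a matrix with positive eigenvalues, $\operatorname{cond}$ denotes the ratio of the largest to the smallest. The notation $X\gtrsim Y$ for numbers means $X\ge cY$ with a constant $c>0$, which is absolute unless stated otherwise.

We identify the grid with $\{1,\dots,J\}^2$ and extend vectors by zero to $\mathbb Z^2$. Then

$$x^HAx=\sum_{\{i,k\}}|x_i-x_k|^2, \tag{2.1}$$

where the sum is over the edges of $\mathbb Z^2$. A *cell* is a unit square of this lattice. The side of a square of nodes is the number of nodes in one of its rows.

An edge joining two different blocks is a *cut edge*, and its ends are *interface nodes*. An edge inside a block is directed from the earlier node $i$ to the later node $k$. We call it an *arc* and write $i\to k$. The arcs form no directed cycle. Let $o_i$ be the number of arcs leaving $i$. Then

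$$M=D-L-L^T,\qquad D=\operatorname{diag}(d_i),\qquad d_i=4+\delta_i,$$

where $L_{ki}=1$ if $i\to k$, and $L_{ki}=0$ otherwise.

For use in §4, we allow in this section a parameter $\omega(i)\in(0,2)$ for each node. In Algorithm 1, $\omega(i)=\omega_j$ on $\Omega_j$. Put

$$e_i=\frac{d_i}{\omega(i)},\quad \sigma_i=\frac2{\omega(i)}-1,\quad E=\operatorname{diag}(e_i),\quad K=E-L,\quad W=2E-D=\operatorname{diag}(\sigma_id_i).$$

The SSOR splitting of $M$ is $M=F-G$, where

$$F=KW^{-1}K^T,\qquad G=(K-W)W^{-1}(K-W)^T\succeq O. \tag{2.2}$$

The iteration matrix of one outer step is $T=I-B^{-1}A$, where $B$ is block diagonal with

$$B_j^{-1}=\left(I-(F_j^{-1}G_j)^{q(j)}\right)M_j^{-1};$$

cf. [8, (3.5)]. Hence $\mathcal M^{-1}A=I-T^m$. The next lemma collects standard estimates for repeated steps; cf. Adams [1].

LEMMA 2.1. *We have $M\preceq B$ and $F/q\preceq B\preceq F$. If all the $q(j)$ equal $q$, then $B\preceq M+F/q$. The eigenvalues of $B^{-1}A$ lie in $(0,2)$, and in $(0,1]$ if $N\succeq O$. Moreover,*

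$$\kappa\ge\frac{\operatorname{cond}(B^{-1}A)}{2m}\quad\text{if } N\succeq O\text{ or } m\text{ is odd}, \tag{2.3}$$

$$\kappa\le1+\frac{\lambda_{\max}(A^{-1}B)}m\quad\text{if } N\succeq O. \tag{2.4}$$

*Proof.* For $0<t\le1$ and any integer $k\ge1$,

$$\max\left\{t,\frac{kt}{1+kt}\right\}\le1-(1-t)^k\le\min\{1,kt\}. \tag{2.5}$$

By (2.2), $X=M_j^{1/2}F_j^{-1}M_j^{1/2}$ has its spectrum in $(0,1]$. Since $M_j^{1/2}B_j^{-1}M_j^{1/2}=I-(I-X)^{q(j)}$, the matrix inequalities follow from (2.5).

For real $x\ne0$ we have $x^T(2M-A)x\ge|x|^TA|x|>0$. Together with $M\preceq B$, this locates the eigenvalues $\lambda$ of $B^{-1}A$ in $(0,2)$. If $N\succeq O$, then $A\preceq B$.

The eigenvalues of $\mathcal M^{-1}A$ are $1-(1-\lambda)^m$. They lie between $\lambda/2$ and $m\lambda$ if $\lambda\le1$ or $m$ is odd, which gives (2.3). Finally, (2.4) follows from (2.5) with $k=m$. ∎

The following is the planar case of an inequality of Bollobás and Leader [5]. We include its short proof.

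LEMMA 2.2. *Let $U$ be a set of $u$ nodes in a square $S$ of side $\ell$. At least $4\sqrt u$ edges of $\mathbb Z^2$ have exactly one end in $U$, and at least $\min\{2\sqrt u,\ \ell,\ 2\sqrt{\ell^2-u}\}$ edges join $U$ to $S\setminus U$.*

*Proof.* The numbers of rows and of columns that meet $U$ have product at least $u$, and hence sum at least $2\sqrt u$. Each such line contains two edges of $\mathbb Z^2$ leaving $U$. If $U$ contains no full line of $S$, each also contains an edge from $U$ to $S\setminus U$. The same reasoning applies to $S\setminus U$. If both sets contain full lines, these are parallel, and each of the $\ell$ perpendicular lines contains an edge between the two sets. ∎

**3. Lower bounds.** We first treat a class of matrices larger than that of the SSOR matrices. Let $E$ be any diagonal matrix with $e_i\ge d_i/2$, so that $e_i\ge2$. With $K=E-L$, put

$$C=KE^{-1}K^T=\operatorname{diag}(C_1,\dots,C_r),\qquad F=\operatorname{diag}(\alpha_1C_1,\dots,\alpha_rC_r), \tag{3.1}$$

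where the $\alpha_j>0$ are arbitrary. For Algorithm 1, the matrix $F$ of (2.2) has this form with $\alpha_j=1/(2-\omega_j)$. Note that

$$x^HCx=\sum_i\frac1{e_i}\Big|e_ix_i-\sum_{k:\,i\to k}x_k\Big|^2. \tag{3.2}$$

Define the *defect* of node $i$ by

$$g_i=\frac{(e_i-o_i)^2}{e_i}.$$

It is a weighted relative of the notion of an incompatible node, which is used to assess orderings; see [9]. The idea of the proof is that defects produce a small eigenvalue of $F^{-1}A$, while a region almost free of defects produces a large one.

Fix an integer $a$ with $1\le a<J/2$. Let $S$ be the square of side $\ell=J-2a$ that remains when $a$ layers of nodes are removed from each side of the grid. Put

$$U_j=\Omega_j\cap S,\qquad u_j=|U_j|,\qquad \Gamma_j=\sum_{i\in U_j}g_i,\qquad \Lambda_j=\lambda_{\max}(C_j^{-1}A_{jj}).$$

Let $\beta_j$ count the edges from $U_j$ to $S\setminus U_j$, and let $\beta_j'$ count those from $U_j$ to the outside of $S$. Thus $\sum_j\beta'_j=4\ell$.

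LEMMA 3.1. *Let $F$ be as in (3.1), and let $P$ be any symmetric positive definite matrix that is block diagonal with respect to the partition. Then*

$$\operatorname{cond}(F^{-1}A)\ge\frac{a^2}{4J^2}\sum_j\Lambda_j\Gamma_j,\qquad \operatorname{cond}(P^{-1}A)\ge\frac{a^2}{4J^2}\sum_j\beta_j.$$

*Proof.* Let $\varphi_i=\min\{1,\operatorname{dist}(i)/a\}$, where $\operatorname{dist}(i)$ is the lattice distance from $i$ to the complement of the grid. By (2.1), $\varphi^TA\varphi\le2J(J+1)/a^2\le4J^2/a^2$. Since $\varphi=1$ on $S$ and on all its neighbors, (3.2) gives $\varphi^TF\varphi\ge\sum_j\alpha_j\Gamma_j$. Therefore

$$\lambda_{\max}(A^{-1}F)\ge\frac{a^2}{4J^2}\sum_j\alpha_j\Gamma_j.$$

Vectors supported in one block show that $\alpha_j\lambda_{\max}(F^{-1}A)\ge\Lambda_j$ for every $j$. Multiplying by $\lambda_{\max}(F^{-1}A)$ gives the first bound.

For the second we use sign changes, as in Eisenstat, Lewis and Schultz [12]. Multiply $\varphi$ on each block by an independent, uniformly random sign, and call the result $\psi$. Then $\psi^TP\psi=\varphi^TP\varphi$. Each cut edge in $S$ contributes $2$ to the mean of $\psi^TA\psi$, so some choice of signs has $\psi^TA\psi\ge\sum_j\beta_j$. Comparing the Rayleigh quotients of $\psi$ and $\varphi$ completes the proof. ∎

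To estimate $\Lambda_j$ for an arbitrary ordering, we need to know the local structure of the arcs. Call a node *regular* if two arcs enter it and two arcs leave it. Call a square of regular nodes *layered* if, after a rotation of the grid, all its vertical edges point upwards and, in each of its rows, all horizontal edges have the same direction. The count in the next proof is a form of the combinatorial index formula; cf. Glass [13].

LEMMA 3.2. *Every square $Q$ of regular nodes of side $w\ge6$ contains a layered square of side $\lfloor(w-2)/2\rfloor$.*

*Proof.* Call a corner of a cell a *switch* if the two edges of the cell at that corner both enter it or both leave it. Since no cell is a directed cycle, each cell of $Q$ has two or four switches. Let $f$ be the number of cells with four.

Call a regular node a *saddle* if its two horizontal edges both enter it or both leave it. A saddle is a switch of none of the four cells around it. Any other regular node is a switch of exactly two of them, and these are diagonally opposite. In particular, each of the $4(w-1)$ boundary nodes of $Q$ is a switch of at most one cell of $Q$. If $s$ interior nodes of $Q$ are saddles, counting the switches by cells and by nodes gives

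$$2(w-1)^2+2f\le2\big((w-2)^2-s\big)+4(w-1)=2(w-1)^2+2-2s.$$

Hence $s+f\le1$. The interior of $Q$ contains two disjoint squares of side $\lfloor(w-2)/2\rfloor$. One of them, say $R$, contains neither a saddle nor a cell with four switches.

Since $R$ has no saddle, each of its rows and columns has a single direction. Suppose that two adjacent rows had opposite directions, and that two adjacent columns did too. The cell where they cross would then be a directed cycle or have four switches, which is impossible. So all the rows agree or all the columns agree, and $R$ is layered. ∎

LEMMA 3.3. *Let $R\subseteq\Omega_j$ be a layered square of side $t\ge5$, and let $0<\mu\le2$. There is a complex vector $x$ such that $x$ and $K^Tx$ are supported in $R$, $|x_i|\le1$, and*

$$\|x\|\gtrsim t,\qquad x^HAx\ge2\mu\|x\|^2,\qquad \big\|K^Tx-(E+(\mu-2)I)x\big\|\le2. \tag{3.3}$$

*Consequently,*

$$\Lambda_j\gtrsim\frac{\mu t^2}{1+\mu^2t^2+\sum_{i\in R}g_i}. \tag{3.4}$$

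*Proof.* Use coordinates $(\xi,y)\in\{1,\dots,t\}^2$ in which the vertical edges point upwards, and let $s_y=\pm1$ be the direction of row $y$. Choose $\theta$ with $2-2\cos\theta=\mu$. On $R$ define

$$z(\xi,y)=\exp\Big(\mathrm i\theta\Big(\xi-\sum_{y'<y}s_{y'}\Big)\Big),\qquad \chi(\xi,y)=\frac1t\max\big\{0,\ \min\{\xi,y,t+1-\xi,t+1-y\}-2\big\}.$$

Let $x=\chi z$ on $R$, and $x=\chi=0$ elsewhere. Then $|x_i|\le1$ and $\|x\|\gtrsim t$.

Along every edge of $R$ the phase of $z$ changes by $\pm\theta$. By (2.1),

$$x^HAx=\sum_{\{i,k\}}\big[(\chi_i-\chi_k)^2+\mu\chi_i\chi_k\big]=2\mu\|x\|^2+\Big(1-\frac\mu2\Big)\sum_{\{i,k\}}(\chi_i-\chi_k)^2\ge2\mu\|x\|^2.$$

Since $\chi$ vanishes on the two outer layers of $R$, the entry $(K^Tx)_i$ can be nonzero only at an interior node $i=(\xi,y)$ of $R$. The arcs from such a node end at $(\xi+s_y,y)$ and $(\xi,y+1)$. There $z$ takes the values $e^{\mathrm i\theta s_y}z_i$ and $e^{-\mathrm i\theta s_y}z_i$, whose sum is $(2-\mu)z_i$. Hence

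$$(K^Tx)_i=(e_i-2+\mu)x_i+\sum_{k:\,i\to k}(\chi_i-\chi_k)z_k.$$

The last sum has modulus at most $2/t$, and (3.3) follows.

On $R$ we have $g_i=(e_i-2)^2/e_i$. Therefore

$$\|x\|_C=\|E^{-1/2}K^Tx\|\le\Big(\sum_{i\in R}g_i\Big)^{1/2}+\mu t+2,$$

and the Rayleigh quotient of $x$ gives (3.4). ∎

LEMMA 3.4. *For every block with $u_j>0$,*

$$\beta_j-\beta'_j\le4\Gamma_j,\qquad \Lambda_j\ge\frac4{10+\Gamma_j/u_j}. \tag{3.5}$$

*If also $\Gamma_j\ge\eta(\beta_j+\beta_j')$ for some $\eta>0$, then $\Lambda_j\Gamma_j\gtrsim u_j^{3/4}$, with a constant depending only on $\eta$.*

*Proof.* We omit the subscript $j$. There are $2u-(\beta+\beta')/2$ edges with both ends in $U$, and at most $\beta'$ arcs leave $U$. Thus

$$\sum_{i\in U}(o_i-2)\le\frac{\beta'-\beta}2. \tag{3.6}$$

Since $e_i\ge2$, we have $g_i\ge1/2$ if $o_i=1$, and $g_i\ge2$ if $o_i=0$. So $\max\{2-o_i,0\}\le2g_i$ at every node. Together with (3.6), this gives the first inequality in (3.5), and also

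$$\sum_{i\in U}|o_i-2|\le\frac{\beta'}2+4\Gamma. \tag{3.7}$$

Next choose $i\in U$ with $g_i\le\Gamma/u$, and let $x$ be its coordinate vector. Then $x^TAx=4$, and (3.2) gives $x^TCx\le e_i+2\le g_i+2o_i+2\le g_i+10$. This proves the second inequality in (3.5).

Now assume $\Gamma\ge\eta(\beta+\beta')$. Mark each node of $U$ that has $o_i\ne2$ or has a neighbor outside $U$. Give a node of $U$ the weight $g_i+1$ if it is marked, and $g_i$ otherwise. By (3.7), the total weight is at most

$$Y=5\Gamma+2(\beta+\beta')\le(5+2/\eta)\Gamma.$$

Let $w\ge0$ be the largest integer with $w^2Y<u$. If $w<12$, then $\Gamma\gtrsim u$, and (3.5) gives $\Lambda\Gamma\gtrsim u\ge u^{3/4}$.

If $w\ge12$, consider the $u$ squares of side $w$ whose lower left node lies in $U$. Each node belongs to at most $w^2$ of them, so for one of them, say $Q$, the weight of $Q\cap U$ is less than $1$. Then $Q$ contains no marked node. Since $Q$ is connected and meets $U$, it lies in $U$ and consists of regular nodes. Moreover, $\sum_{i\in Q}g_i<1$.

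Apply Lemma 3.2, and then (3.4) with $\mu=1/t$. This gives $\Lambda\gtrsim w+1\gtrsim(u/\Gamma)^{1/2}$. By Lemma 2.2, $\Gamma\ge4\eta\sqrt u$. Hence $\Lambda\Gamma\gtrsim(u\Gamma)^{1/2}\gtrsim u^{3/4}$. ∎

It remains to show that the blocks to which the last assertion applies contain a fixed fraction of the nodes.

THEOREM 3.5. *Let $0<\varepsilon\le1/20$, and assume one of the following conditions:*

*(a) $\nu\le(1/4-\varepsilon)n$;*

*(b) $r\ge2$, $N\succeq O$, and $n_j\ge\varepsilon\nu$ for $1\le j\le r$.*

*Then there is a constant $c>0$, depending only on $\varepsilon$, such that every matrix $F$ of the form (3.1) and every symmetric positive definite block diagonal matrix $P$ satisfy*

$$\operatorname{cond}(F^{-1}A)\ge\frac{c\,n}{\nu^{1/4}},\qquad \operatorname{cond}(P^{-1}A)\ge\frac{c\,n}{\nu^{1/2}}. \tag{3.8}$$

*Proof.* Constants in this proof may depend on $\varepsilon$. Since condition numbers are at least $1$, we may assume $J\ge40/\varepsilon$. Take $a=\lfloor\varepsilon J/40\rfloor$, so that $a\gtrsim J$ and $n-\ell^2\le\varepsilon n/10$. By Lemma 3.1 it suffices to prove

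$$\sum_j\Lambda_j\Gamma_j\gtrsim n\nu^{-1/4},\qquad \sum_j\beta_j\gtrsim n\nu^{-1/2}. \tag{3.9}$$

Blocks with $u_j=0$ are ignored.

Assume (a). Then $4\nu\le(1-4\varepsilon)n\le(1-\varepsilon)^2\ell^2$. Lemma 2.2 gives $\beta_j\ge2\sqrt{u_j}\ge2u_j/\sqrt\nu$, and summing over $j$ proves the second part of (3.9).

Put $\eta=\varepsilon/10$, and let $\mathcal E$ be the set of indices with $\Gamma_j<\eta(\beta_j+\beta'_j)$. For $j\in\mathcal E$, (3.5) yields

$$\beta_j\le\frac{1+4\eta}{1-4\eta}\,\beta'_j\le(1+\varepsilon)\beta_j'.$$

Consequently,

$$\sum_{j\in\mathcal E}u_j\le\frac{\sqrt\nu}2\sum_{j\in\mathcal E}\beta_j\le2(1+\varepsilon)\ell\sqrt\nu\le(1-\varepsilon^2)\ell^2.$$

The other blocks therefore contain at least $\varepsilon^2\ell^2$ nodes of $S$. By Lemma 3.4,

$$\sum_j\Lambda_j\Gamma_j\gtrsim\sum_{j\notin\mathcal E}u_j^{3/4}\ge\varepsilon^2\ell^2\nu^{-1/4}.$$

Now assume (b). We may suppose $\nu>n/5$, since otherwise (a) holds. Then $r\le5/\varepsilon$, and both $u_j$ and $\ell^2-u_j$ are at least $\varepsilon n/10$ for every $j$. Lemma 2.2 gives $\beta_j\gtrsim J\gtrsim\beta_j'$, which proves the second part of (3.9).

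We claim that every cell of $S$ containing a cut edge has a corner $i$ with $|e_i-o_i|\ge1/5$. Suppose that some cell violates this, and let $\{i,k\}$ be a cut edge of that cell. The corresponding $2\times2$ principal minor of $N$ gives $\delta_i\delta_k\ge1$. Since $o_i\le3$, we have $2+\delta_i/2\le e_i<16/5$. Hence $\delta_k>5/12$ and $e_k>11/5$, which forces $o_k=3$. By symmetry, $o_i=3$.

The other two corners $i'$, $k'$ of the cell thus satisfy $i\to i'$ and $k\to k'$. So $\{i',k'\}$ is also a cut edge, and the same argument gives $o_{i'}=3$. This is impossible, because $i'$ has both a cut edge and an entering arc. The claim is proved.

A node with $|e_i-o_i|\ge1/5$ has $g_i\ge(1/5)^2/(4+1/5)=1/105$, and the four cells around it have twelve edges. So $S$ contains at most $1260\sum_j\Gamma_j$ cut edges. For the block with the largest $\Gamma_j$ we obtain

$$\Gamma_j\ge\frac{\beta_j}{1260\,r}\gtrsim\beta_j+\beta'_j.$$

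Lemma 3.4 now gives $\Lambda_j\Gamma_j\gtrsim u_j^{3/4}\gtrsim n\nu^{-1/4}$. ∎

THEOREM 3.6. *Assume (a) or (b) of Theorem 3.5, and let $m$ be odd if $N$ is not positive semidefinite. For all orderings of the blocks and all $\omega_1,\dots,\omega_r\in(0,2)$, Algorithm 1 satisfies*

$$\kappa\ge\frac{c\,n}m\left(\frac1{\nu^{1/2}}+\frac1{q\,\nu^{1/4}}\right),\qquad \rho(T)\ge1-\frac{q\,\nu^{1/4}}{c\,n},$$

*where $c>0$ depends only on $\varepsilon$.*

*Proof.* By Lemma 2.1, $\operatorname{cond}(B^{-1}A)\ge\operatorname{cond}(F^{-1}A)/q$. Apply both parts of (3.8), the second with $P=B$, and average the two bounds. Then (2.3) gives the bound on $\kappa$. The bound on the spectral radius follows from

$$1-\rho(T)\le\lambda_{\min}(B^{-1}A)\le2/\operatorname{cond}(B^{-1}A).\qquad∎$$

Taking $\nu=n/r$ and $\varepsilon=1/20$ gives (1.3).

REMARK 3.7. Under condition (a), Theorem 3.5 requires only $e_i\ge2$, so it also covers some incomplete factorizations of the blocks. The zero-fill incomplete Cholesky factorization of $M$, with relaxation $0\le\gamma\le1$, is the matrix $C$ with

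$$e_i=d_i-\sum_{k:\,k\to i}\frac{1+\gamma(o_k-1)}{e_k}.$$

If $\gamma=0$, induction gives $e_i\ge2$ in every ordering. In the natural ordering at most two arcs enter or leave a node, and induction gives $e_i\ge2$ for all such $\gamma$, including the modified factorization $\gamma=1$. In these cases the condition number is at least $cn/\nu^{1/4}$ under (a), for every nonnegative diagonal perturbation $\Delta$.

**4. Sharpness.** Let the blocks be rectangles, each ordered row by row towards one of its corners. Every node then has two *forward* neighbors in $\mathbb Z^2$. In the natural ordering they lie to the east and to the north. Let $o_i'$ count the forward neighbors of $i$ that do not belong to another block, including those outside the grid. Then

$$(K^Tx)_i=(e_i-o'_i)x_i+\sum_k(x_i-x_k),$$

where $k$ runs over these $o_i'$ neighbors. No edge occurs in two of these sums, so the vector of sums has squared norm at most $2\|x\|_A^2$. If $\sigma=\min_i\sigma_i$, then $W\succeq4\sigma I$, and (2.2) gives

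$$\big|\,\|x\|_F-\|x\|_Z\big|\le\frac{\|x\|_A}{\sqrt{2\sigma}},\qquad Z=\operatorname{diag}\left(\frac{(e_i-o'_i)^2}{\sigma_id_i}\right). \tag{4.1}$$

In particular, $F\preceq2Z+A/\sigma$. At a node with $d_i=4$ and $o_i'=2$, the entry of $Z$ is $\sigma_i$.

By the Cauchy–Schwarz inequality, $|x_i|^2$ is at most $(J+1)/4\le J/2$ times the part of the sum (2.1) along either grid line through $i$. Summing over $i$ gives $I\preceq J^2A$.

THEOREM 4.1. *Let the grid be divided into rectangles by a total of $p\ge1$ horizontal and vertical lines, each crossing the whole grid. Use the natural ordering and the row-sum compensation.*

*(i) If every block uses $q$ inner iterations and the parameter $\omega=2/\big(1+\sqrt{p/(2J)}\big)$, then*

$$\kappa\le1+\frac1m\left(3pJ+\frac{26\,p^{1/2}J^{3/2}}q\right).$$

*(ii) If instead $\omega(i)=1$ at the interface nodes and $\omega(i)=2J/(J+1)$ at all other nodes, then $m=q=1$ gives $\kappa\le19pJ$.*

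*Proof.* The cut edges across one dividing line lie on $J$ different grid lines. The pointwise bound above therefore gives $\Delta\preceq pJA$. Also, $x^HNx$ is the sum of $|x_i+x_k|^2$ over the cut edges, so $O\preceq N\preceq2\Delta$. Hence

$$M\preceq3pJA. \tag{4.2}$$

Suppose that $\sigma_i=\sigma'$ at the interface nodes and $\sigma_i=\sigma$ elsewhere, with $\sigma\le\sigma'\le1$. At an interface node, $0\le e_i-o_i'\le d_i\le8$ and $\delta_i\ge1$. Thus $Z\preceq\sigma I+(8/\sigma')\Delta$, and

$$F\preceq\left(2\sigma J^2+\frac{16pJ}{\sigma'}+\frac1\sigma\right)A. \tag{4.3}$$

In case (i), $\sigma=\sigma'=\sqrt{p/(2J)}\le1$, and the factor in (4.3) is at most $26p^{1/2}J^{3/2}$. The result follows from $B\preceq M+F/q$, (4.2) and (2.4). In case (ii), $\sigma=1/J$ and $\sigma'=1$, so that $A\preceq F\preceq19pJA$. ∎

For $r\ge4$ congruent squares we have $p=2(\sqrt r-1)$. Theorems 3.6 and 4.1(i) then show that the least value of $\kappa$ for Algorithm 1, over all orderings, parameters and compensations with $N\succeq O$, has the exact order

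$$1+\frac1m\left(r^{1/2}J+\frac{r^{1/4}J^{3/2}}q\right),$$

uniformly in $J$, $r$, $q$ and $m$. In particular, for $m=1$, order $\nu^{1/4}$ inner iterations are necessary and sufficient to reach the order of exact block solves.

Theorem 4.1(ii) reaches that order with one inner iteration, with the same work and communication per iteration. By (3.8), no symmetric positive definite preconditioner that is block diagonal on these squares has a better order. Node-dependent parameters go back at least to [2]. They escape the first bound in (3.8) because $W$ is no longer a multiple of $E$ on each block.

The next example shows that condition (a) cannot be extended to $\nu=n/4$, and that $N\succeq O$ cannot be dropped from condition (b). It adapts the four-corner ordering of van der Vorst [19]; see also [10].

EXAMPLE 4.2. Let $J$ be even, let the blocks be the four quadrants, and let $\Delta=O$. Order each quadrant row by row towards the corner of the grid that it contains. Every forward neighbor then lies in the same block or outside the grid, so $o_i'=2$ and $d_i=4$ at all nodes. With the common parameter $\omega=2J/(J+1)$ we have $Z=I/J$, and (4.1) gives $F\preceq3JA$. By Lemma 2.1, $A\preceq2F$. Hence $m=q=1$ gives

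$$\kappa\le6J.$$

The same argument applies to two or three rectangles, each of which contains a corner of the grid. Five is therefore the least number of equal blocks that forces the order $J^{3/2}$ for every compensation.

**5. Asymptotics for strips and comparison with experiments.** Let $r\ge2$ divide $J$, and let the blocks be horizontal strips of $J/r$ rows. Use the natural ordering, the row-sum compensation, $q$ inner iterations in every block, and a common parameter $\omega=2/(1+\sigma)$. For $r=2$ this is the setting of Table 5.7 of [8]. For $\tau>0$ define

$$\Phi_r(\tau)=\sup_{0\ne v\in H^1_0(0,1)}\frac{\displaystyle\tau\int_0^1v^2+\frac1{2\tau}\sum_{j=1}^{r-1}v(j/r)^2}{\displaystyle\int_0^1\big(v'^2+\pi^2v^2\big)}. \tag{5.1}$$

This function is finite and convex, and it tends to infinity as $\tau\to0$ or $\tau\to\infty$. If $\tau_1\ne\tau_2$ and $\tau_0=\sqrt{\tau_1\tau_2}$, the form of the numerator gives

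$$\Phi_r(\tau_0)\le\frac{\tau_0}{\tau_1+\tau_2}\big(\Phi_r(\tau_1)+\Phi_r(\tau_2)\big)<\frac{\Phi_r(\tau_1)+\Phi_r(\tau_2)}2.$$

So $\Phi_r$ has a unique minimizer, which we denote by $\tau_r^*$.

THEOREM 5.1. *In this setting, fix $r$, $q$ and $m$, and let $J\to\infty$. If $\sigma\sqrt J\to\tau\in(0,\infty)$, then*

$$\kappa\sim\frac{\Phi_r(\tau)}{qm}\,J^{3/2}. \tag{5.2}$$

*Moreover, $\inf_{0<\omega<2}\kappa\sim\Phi_r(\tau_r^*)J^{3/2}/(qm)$, and a sequence of parameters attains this asymptotic value if and only if $\sigma\sqrt J\to\tau_r^*$.*

*Proof.* Constants in this proof may depend on $r$, $q$ and $m$. Suppose first that $\sigma\sqrt J\to\tau$.

The diagonal of $Z$ in (4.1) is constant along each grid row. In the row just below a dividing line, $d_i=5$ and $o'_i=1$. In the row just above it, $d_i=5$ and $o_i'=2$. The corresponding entries of $Z$ are

$$\frac{(3+5\sigma)^2}{20\sigma}\qquad\text{and}\qquad\frac{(1+5\sigma)^2}{20\sigma},$$

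and their sum is asymptotic to $1/(2\sigma)$. All other entries equal $\sigma$.

Let $Z_1$ be the diagonal matrix of these $J$ row values, let $A_1=\operatorname{tridiag}[-1,2,-1]$, and let $h=1/(J+1)$. Separation of variables gives

$$\lambda_{\max}(A^{-1}Z)=\max_{\mathbf v\ne0}\frac{\mathbf v^TZ_1\mathbf v}{\mathbf v^TA_1\mathbf v+4\sin^2(\pi h/2)\,\mathbf v^T\mathbf v}. \tag{5.3}$$

Let $v\in H_0^1(0,1)$ be the piecewise linear interpolant of $\mathbf v$, normalized by $\int v'^2=1$. Then $\mathbf v^TA_1\mathbf v=h$ and $h\,\mathbf v^T\mathbf v=\int v^2+O(h^2)$. The two entries of $\mathbf v$ next to the $j$th dividing line are $v(j/r)+O(h^{1/2})$. Thus $h^{3/2}$ times the quotient in (5.3) differs from the quotient in (5.1) by $o(1)$, uniformly in $\mathbf v$. Every function in $H_0^1(0,1)$ is the limit of its interpolants, and hence $\lambda_{\max}(A^{-1}Z)\sim\Phi_r(\tau)J^{3/2}$.

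By (4.1), the square roots of $\lambda_{\max}(A^{-1}F)$ and $\lambda_{\max}(A^{-1}Z)$ differ by $O(J^{1/4})$. Using $F/q\preceq B\preceq M+F/q$ and (4.2), we obtain

$$\lambda_{\min}(B^{-1}A)\sim\frac q{\Phi_r(\tau)J^{3/2}}.$$

For large $J$, the first strip contains a layered square $R$ of side $t\gtrsim J$. On $R$ the entries of $E$ and $W$ are $2+2\sigma$ and $4\sigma$. Take the vector $x$ of Lemma 3.3 with $\mu=2\sigma$. By (3.3),

$$x^HAx\ge4\sigma\|x\|^2,\qquad x^HFx\le\frac{(4\sigma\|x\|+2)^2}{4\sigma}.$$

Since $\sigma\|x\|\to\infty$ and $A\preceq B\preceq F$, it follows that $\lambda_{\max}(B^{-1}A)\to1$. Applying the map $\lambda\mapsto1-(1-\lambda)^m$ to the two extreme eigenvalues proves (5.2).

It remains to exclude parameters on other scales. Use Lemma 3.1 with $a=\lfloor J/(4r)\rfloor$. Together with Lemma 2.1 it gives $\kappa\gtrsim\Lambda_1\Gamma_1$. The set $U_1$ contains $\gtrsim n$ nodes with $g_i=2\sigma^2/(1+\sigma)$, and $\gtrsim J$ nodes with $o_i=1$. Hence

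$$\Gamma_1\gtrsim J+\frac{n\sigma^2}{1+\sigma}.$$

If $\sigma\ge1$, then (3.5) gives $\kappa\gtrsim J^2$. If $\sigma<1$, apply (3.4) to $R$ with $\mu=\sigma+1/J$. This gives $\Lambda_1\gtrsim1/(\sigma+1/J)$, and so

$$\frac{\kappa}{J^{3/2}}\gtrsim\frac{1+\sigma^2J}{\sigma\sqrt J+J^{-1/2}}.$$

Therefore, along any sequence with $\kappa=O(J^{3/2})$, the numbers $\sigma\sqrt J$ eventually lie in a compact subset of $(0,\infty)$. The remaining assertions follow from (5.2) by passing to convergent subsequences. ∎

EXAMPLE 5.2. Let $r=2$. Then $1/\Phi_2(\tau)$ is the least eigenvalue $\lambda$ of

$$-v''+\pi^2v=\lambda\tau v\quad(y\ne\tfrac12),\qquad v'(\tfrac12-)-v'(\tfrac12+)=\frac\lambda{2\tau}v(\tfrac12),\qquad v(0)=v(1)=0.$$

For $0<k<\pi$, the function $v(y)=\sin(k\min\{y,1-y\})$ solves this problem when

$$\lambda\tau=k^2+\pi^2,\qquad \lambda/\tau=4k\cot(k/2).$$

It is positive, so it belongs to the least eigenvalue. Here $\tau$ increases with $k$, and $\lambda^2=4k(k^2+\pi^2)\cot(k/2)$ has an interior maximum at $k\approx0.945$. By convexity, this gives the minimum of $\Phi_2$. Numerically,

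$$\tau_2^*\approx1.206,\qquad \Phi_2(\tau_2^*)\approx0.112.$$

The asymptotically optimal parameter $\omega=2/(1+\tau_2^*J^{-1/2})$ is about $1.74$, $1.84$ and $1.90$ for $J=64$, $200$ and $512$, the grids used for the preconditioned Laplace problem in [8]. These are leading-order values, and we have not performed new experiments. They are consistent with Table 5.7 of [8], where $\omega=1.7$ outperforms $\omega=1.9$ on two processors for $J=64$, and with the best parameters near $1.8$ reported there for the Laplace problem in general.

## REFERENCES

[1] L. ADAMS, *m-step preconditioned conjugate gradient methods*, SIAM J. Sci. Statist. Comput., 6 (1985), pp. 452–463.

[2] O. AXELSSON, *A generalized SSOR method*, BIT, 12 (1972), pp. 443–467.

[3] O. AXELSSON AND V. A. BARKER, *Finite Element Solution of Boundary Value Problems*, Academic Press, Orlando, 1984.

[4] A. H. BAKER, R. D. FALGOUT, T. V. KOLEV, AND U. M. YANG, *Multigrid smoothers for ultraparallel computing*, SIAM J. Sci. Comput., 33 (2011), pp. 2864–2887.

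[5] B. BOLLOBÁS AND I. LEADER, *Edge-isoperimetric inequalities in the grid*, Combinatorica, 11 (1991), pp. 299–314.

[6] S. C. BRENNER, *Lower bounds in domain decomposition*, in Domain Decomposition Methods in Science and Engineering XVI, Lect. Notes Comput. Sci. Eng. 55, Springer, Berlin, 2007, pp. 27–39.

[7] Z.-H. CAO, *Convergence of block two-stage iterative methods for symmetric positive definite systems*, Numer. Math., 90 (2001), pp. 47–63.

[8] M. J. CASTEL, V. MIGALLÓN, AND J. PENADÉS, *On parallel two-stage methods for Hermitian positive definite matrices with applications to preconditioning*, Electron. Trans. Numer. Anal., 12 (2001), pp. 88–112.

[9] S. DOI AND T. WASHIO, *Ordering strategies and related techniques to overcome the trade-off between parallelism and convergence in incomplete factorizations*, Parallel Comput., 25 (1999), pp. 1995–2014.

[10] I. S. DUFF AND G. A. MEURANT, *The effect of ordering on preconditioned conjugate gradients*, BIT, 29 (1989), pp. 635–657.

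[11] V. EIJKHOUT, *Analysis of parallel incomplete point factorizations*, Linear Algebra Appl., 154–156 (1991), pp. 723–740.

[12] S. C. EISENSTAT, J. W. LEWIS, AND M. H. SCHULTZ, *Optimal block diagonal scaling of block 2-cyclic matrices*, Linear Algebra Appl., 44 (1982), pp. 181–186.

[13] L. GLASS, *A combinatorial analog of the Poincaré index theorem*, J. Combin. Theory Ser. B, 15 (1973), pp. 264–268.

[14] I. GUSTAFSSON, *A class of first order factorization methods*, BIT, 18 (1978), pp. 142–156.

[15] C.-C. J. KUO AND T. F. CHAN, *Two-color Fourier analysis of iterative algorithms for elliptic problems with red/black ordering*, SIAM J. Sci. Statist. Comput., 11 (1990), pp. 767–793.

[16] P. J. LANZKRON, D. J. ROSE, AND D. B. SZYLD, *Convergence of nested classical iterative methods for linear systems*, Numer. Math., 58 (1991), pp. 685–702.

[17] N. K. NICHOLS, *On the convergence of two-stage iterative processes for solving linear equations*, SIAM J. Numer. Anal., 10 (1973), pp. 460–469.

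[18] A. TOSELLI AND O. WIDLUND, *Domain Decomposition Methods: Algorithms and Theory*, Springer, Berlin, 2005.

[19] H. A. VAN DER VORST, *High performance preconditioning*, SIAM J. Sci. Statist. Comput., 10 (1989), pp. 1174–1185.
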